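\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\H{\mathcal H}
\def\P{\mathcal P}
\def\Q{\mathcal Q}
\def\G{\mathcal G}
\def\I{\mathcal I}
\def\Ent{\mathcal E}
\def\eps{\varepsilon}
\def\co{\operatorname{co}}
\def\tr{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kernel-based function learning in closed loop:\\
sharp convergence conditions and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent reconstructs a function by kernel ridge regression, drawing each
input location from a density picked in a set $\P$. Giaretta, Bisiacco and
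Pillonetto proved uniform convergence in probability when the regularization
parameter decays as $t^{-\alpha}$ with $\alpha<1/2$, the inputs have summable
covariances, and the noise is independent of the inputs. We let the agent
choose its densities by any rule based on past measurements. For H\"older
kernels and sub-Gaussian noise we prove almost sure uniform convergence for
$\alpha<1/(\theta(1+\kappa))$. Here $\theta\le1$ is an embedding exponent of
the kernel and $\kappa\in[0,1]$ measures the entropy of the convex hull of
$\P$. Counterexamples show that this threshold and the exponent of the learning
rate are sharp. For finite sets and for Gaussian families one has $\kappa=0$,
so feedback costs at most logarithmic factors, whereas self-normalized bounds
lose the square root of the information gain. We also replace the smoothness
assumption needed for consistency by a necessary and sufficient condition.
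\end{abstract}

\section{Introduction}

Suppose that an agent visits locations $x_1,x_2,\ldots$ in a set $X$ and records
\begin{equation}\label{MM}
y_i=\mu(x_i)+\nu_i ,
\end{equation}
where $\mu$ is unknown and the $\nu_i$ are centred errors. After $t$
measurements it estimates $\mu$ by kernel ridge regression with regularization
parameter $\gamma_t$. We ask how fast $\gamma_t$ may decrease if the estimate is
to converge uniformly on $X$, and what rate can be achieved.

For independent and identically distributed inputs there is a detailed theory
\cite{SZ07,CDV,FS,TZ}. Extensions cover converging sampling distributions
\cite{SZ09} and processes obeying a law of large numbers \cite{SHS,MTS,KVR}.
Our starting point is the work of Giaretta, Bisiacco and Pillonetto \cite{GBP},
in which the sampling density may move forever inside a set $\P$. They assume
that $\mu$ has smoothness $r\in(1/2,1]$ uniformly over the convex hull $\co\P$
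and that the inputs have summable covariances. For
$\gamma_t\propto t^{-\alpha}$ with $0<\alpha<1/2$, they prove uniform
convergence in probability through a bound in the norm of the reproducing kernel
Hilbert space (RKHS). The best rate given by that bound is
$t^{-(2r-1)/(4r+2)}$. They also take the errors to be independent of the inputs.
This excludes an agent that steers by its current estimate, since its inputs
then depend on past errors.

The standard tool for such closed-loop data is the self-normalized inequality
\cite{AY,WWR}. Its pointwise bounds exceed the open-loop ones \cite{Vak} by the
square root of the information gain, often a power of $t$. Whether this loss is
necessary was asked in \cite{VSJ}. Lattimore \cite{Lat} in continuous time, and
Hu and Simchi-Levi \cite{HS} in discrete time, showed that it is, in the worst
case over kernels and unrestricted sampling rules. Other approaches change the
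estimator, for instance by importance weighting \cite{AS}.

We keep the ordinary estimator and allow any feedback rule with values in $\P$.
We show that the cost of feedback is then governed by the entropy of $\co\P$,
and we determine its exact exponent. The table compares the guarantees in the
uniform norm. The exponents $\theta\in(0,1]$ and $\kappa\in[0,1]$ are defined in
Section~\ref{Sec2}, and the values $\theta=\kappa=1$ can always be used.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
 & feedback & range of $\alpha$ & rate exponent\\ \hline
Giaretta et al.\ \cite{GBP} & no & $\alpha<\frac12$ & $\frac{2r-1}{2(2r+1)}$\\
via self-normalized bounds & yes & $\alpha<\frac1{2\theta}$ &
 $\frac{2r-\theta}{2(2r+\theta)}$\\
Theorem \ref{Main} (sharp) & yes & $\alpha<\frac1{\theta(1+\kappa)}$ &
 $\frac{2r-\theta}{2(2r+\theta\kappa)}$\\ \hline
\end{tabular}
\end{center}

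Theorem \ref{Main} requires a H\"older kernel and sub-Gaussian errors, which
\cite{GBP} does not. Proposition \ref{General} strengthens the convergence
result of \cite{GBP} without these two hypotheses.

The proof uses the soft local times of Popov and Teixeira \cite{PT} to write the
inputs as one of a few reference designs, fixed before any noise is generated,
plus some extra points. A greedy argument, of the kind used for weak regularity
\cite{FK}, then shows that the extra points matter only through their effective
dimension. A different coupling of adaptive and independent samples appears in
\cite{HRS}, and bracketing conditions on policies are used for parametric
inference in \cite{ZJM}. Our closed-loop counterexample adapts the mechanism of
\cite{Lat,HS}, in which many nuisance directions bias one coefficient, to
bounded densities of prescribed entropy.

Section \ref{Sec2} sets up the problem. Section \ref{Sec3} states and proves
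the results, Section \ref{Sec4} applies them, and Section \ref{Sec5} concludes.

\section{Preliminaries}\label{Sec2}

\subsection{Regularized least squares in RKHS}

Let $X\subset\R^d$ be compact and let $K$ be a continuous positive semidefinite
kernel, scaled so that $K(x,x)\le1$. Its RKHS $\H$ has norm $\|\cdot\|$, and
$K_x=K(x,\cdot)$. Thus $\|f\|_\infty\le\|f\|$. The estimator is
\[
\hat\mu_t=\arg\min_{f\in\H}\ \frac1t\sum_{i=1}^t(y_i-f(x_i))^2+\gamma_t\|f\|^2 ,
\]
with deterministic $\gamma_t>0$. For a finite measure or a nonnegative
integrable function $p$, let $L_p=\int K_x\otimes K_x\,dp(x)$ be the kernel
operator on $\H$, so that $\ip f{L_pf}=\int f^2dp$. Put
\[
T_t=\frac1t\sum_{i=1}^tK_{x_i}\otimes K_{x_i},\qquad
M_t=\sum_{i=1}^t\nu_iK_{x_i}.
\]
We always assume $\mu\in\H$. The normal equations split the error into a noise
term and a bias:
\begin{equation}\label{Dec}
\hat\mu_t-\mu=e_t-b_t,\qquad e_t=(tT_t+t\gamma_t)^{-1}M_t,\qquad
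b_t=\gamma_t(T_t+\gamma_t)^{-1}\mu .
\end{equation}
We write $\preceq$ for the operator order. The letters $c,C$ denote positive
constants that do not depend on $t$.

\subsection{Assumptions}

\noindent{\bf Data generation.} Let $\P$ be a set of everywhere defined
probability densities on $X$, with a standard Borel structure that makes
$(p,x)\mapsto p(x)$ measurable. Let $\Q$ be the weak closure of $\co\P$ among
the probability measures on $X$. It is convex and compact.

\begin{assumption}[closed loop]\label{CL}
The process $(x_i,\nu_i)$ is adapted to a filtration $(\mathcal F_i)$. Given
$\mathcal F_{i-1}$, the input $x_i$ has an $\mathcal F_{i-1}$-measurable density
$p_i\in\P$. Given $\mathcal F_{i-1}$ and $x_i$, the error $\nu_i$ has mean zero
and variance at most $\sigma^2$.
\end{assumption}

No condition is placed on how $p_i$ depends on the past. To include the setting
of \cite{GBP}, we also consider the following alternative.

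\begin{assumption}[open loop]\label{OL}
The marginal law $p_i$ of $x_i$ lies in $\Q$. The errors are mutually
independent, independent of the inputs, and centred with variance at most
$\sigma^2$. For all $i$ and all continuous $g$ with $\|g\|_\infty\le1$,
\[
\sum_{k\ge0}|\operatorname{Cov}(g(x_i),g(x_{i+k}))|\le A_2 .
\]
\end{assumption}

This is weaker than the condition used in \cite{GBP}, where a bound on the noise
variance is left implicit. The errors are called \emph{sub-Gaussian} if
$\E e^{z\nu_i}\le e^{\sigma^2z^2/2}$ for all real $z$, conditionally on
$\mathcal F_{i-1}$ and $x_i$ in the closed-loop case. In both settings
$L_t=t^{-1}\sum_{i\le t}L_{p_i}$.

\medskip
\noindent{\bf Regression function.} Consistency will need only the first of the
next two conditions.

\begin{assumption}[identifiability]\label{ID}
The function $\mu$ is orthogonal to $\ker L_p$ for every $p\in\Q$.
\end{assumption}

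\begin{assumption}[smoothness]\label{SM}
There are $r\in(1/2,1]$ and $A_1<\infty$ such that, for every $p\in\co\P$, one
has $\mu=L_p^{r-1/2}h_p$ with $\|h_p\|\le A_1$.
\end{assumption}

Assumption \ref{ID} holds for all $\mu\in\H$ if the measures in $\Q$ have full
support. Assumption \ref{SM} is the smoothness condition of \cite{GBP}, written
in $\H$. Since $x\mapsto K_x\otimes K_x$ is continuous, $p\mapsto L_p$ is
continuous from the weak topology to the operator norm. Taking weak limit points
of the $h_p$ therefore extends Assumption \ref{SM} to all $p\in\Q$. In
particular it implies Assumption \ref{ID}.

\medskip
\noindent{\bf Kernel regularity.} The kernel is \emph{H\"older} if
$\|K_x-K_{x'}\|\le C|x-x'|^\beta$ for some $\beta>0$. Spline, Mat\'ern and
Gaussian kernels have this property. We call $\theta\in(0,1]$ \emph{admissible}
if there are $A_3\ge1$ and a Borel function $p_0\ge0$, with $p\ge p_0$ for all
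$p\in\P$, such that
\begin{equation}\label{Emb}
\sup_{x\in X}\ip{K_x}{(L_{p_0}+\gamma)^{-1}K_x}\le A_3\gamma^{-\theta},
\qquad 0<\gamma\le1 .
\end{equation}
Equivalently, $\|f\|_\infty^2\le A_3\gamma^{-\theta}(\int f^2p_0+\gamma\|f\|^2)$
for all $f\in\H$. This is a form of the embedding condition of \cite{FS}. The
value $\theta=1$ is always admissible, with $p_0=0$, and admissibility is
preserved when $\theta$ increases.

\medskip
\noindent{\bf Size of the convex hull.} For $0<\eps\le1$, let $\Ent(\eps)$ be
the logarithm of the least number of integrable functions $\ell_k\ge0$, with
$\int\ell_k\ge1-\eps$, such that every $q\in\co\P$ satisfies $q\ge\ell_k$ for
some $k$. This is a one-sided bracketing entropy. It may be infinite, but
$\Ent(1)=0$. Define
\[
a=\limsup_{\eps\to0}\frac{\log(1+\Ent(\eps))}{\log(1/\eps)},\qquad
\kappa=\frac a{1+a},
\]
with $\kappa=1$ if $a=\infty$. We call $\kappa$ the \emph{entropy exponent} of
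$\P$. The cost of feedback will be
\begin{equation}\label{Lam}
\Lambda_t=\inf_{0<\eps\le1}
\big\{\Ent(\eps)+(1+\eps\gamma_t^{-\theta})\log t\big\}.
\end{equation}
If $\gamma_t=t^{-\alpha+o(1)}$ with $\alpha>0$, the choice
$\eps=\gamma_t^{\theta(1-\kappa)}$ gives
\begin{equation}\label{Lam2}
\Lambda_t\le t^{\alpha\theta\kappa+o(1)} .
\end{equation}

\section{The main result}\label{Sec3}

\begin{theorem}\label{Main}
Let Assumption \ref{CL} hold with sub-Gaussian errors. Let $K$ be H\"older, let
$\theta$ be admissible, and let
\begin{equation}\label{Range}
\gamma_t=t^{-\alpha+o(1)},\qquad 0<\alpha<\frac1{\theta(1+\kappa)} .
\end{equation}
Under Assumption \ref{ID}, $\|\hat\mu_t-\mu\|_\infty\to0$ almost surely. Under
Assumption \ref{SM}, almost surely
\begin{equation}\label{Rate}
\|\hat\mu_t-\mu\|_\infty
=O\Big(\gamma_t^{\,r-\theta/2}+\sqrt{\gamma_t^{-\theta}\Lambda_t/t}\Big).
\end{equation}
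Hence the error is at most $t^{-\rho(\alpha)+o(1)}$, where
\[
\rho(\alpha)=\min\Big(\alpha\big(r-\tfrac\theta2\big),\
\frac{1-\alpha\theta(1+\kappa)}2\Big).
\]
The choice $\alpha=1/(2r+\theta\kappa)$ gives
$\rho=(2r-\theta)/(2(2r+\theta\kappa))$.
\end{theorem}

The next result provides matching examples. In each one, the kernel, the set
$\P$, the function $\mu$ and the sampling rule are fixed, and the bound holds
along a deterministic sequence $t=t_k\to\infty$.

\begin{proposition}\label{Sharp}
Let $X=[0,1]$, let the errors be independent standard Gaussian variables, and
let $\gamma_t=t^{-\alpha}$ with $\alpha>0$. Fix $\theta\in(0,1)$ and
$r\in(1/2,1]$.

(a) Let $\alpha\theta<1$ and $\kappa\in(0,1)$. There are a H\"older kernel, a
set $\P$ of densities with values in $[1/2,3/2]$, and a closed-loop rule, such
that $\theta$ is admissible, the entropy exponent is at most $\kappa$, and for
$\mu=0$
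\[
\|\hat\mu_t-\mu\|_\infty\ge c\,t^{-(1-\alpha\theta(1+\kappa))/2}
\]
with probability tending to one.

(b) For independent uniform inputs there are a H\"older kernel with $\theta$
admissible and a function $\mu$ satisfying Assumption \ref{SM} such that, with
probability bounded away from zero,
\[
\|\hat\mu_t-\mu\|_\infty\ge
\begin{cases}
t^{-\alpha(r-\theta/2)-o(1)}+\frac14t^{-(1-\alpha\theta)/2},&\alpha\theta<1,\\
\frac14,&\alpha\theta\ge1 .
\end{cases}
\]

(c) Let $\alpha>1/2$. There is a kernel
$K=\sum_j\lambda_j\varphi_j\otimes\varphi_j$, with $\sum_j\lambda_j<\infty$ and
continuous $|\varphi_j|\le1$, for which independent uniform inputs and $\mu=0$
give $\|\hat\mu_t\|_\infty\to\infty$ in probability.
\end{proposition}

Consider the class of problems with a given admissible $\theta$ and entropy
exponent at most $\kappa$. By (a) and (b), convergence fails somewhere in this
class for every $\alpha>1/(\theta(1+\kappa))$. Below the threshold,
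$\rho(\alpha)$ is the exact worst-case exponent. For $\theta=1$ or $\kappa=1$
these statements follow by applying the proposition to slightly smaller values.
If $\theta<1$ and $\kappa<1$, convergence also fails at the threshold itself.

The example in (c) meets all the hypotheses of \cite{GBP}. So some further
regularity of the kernel is needed to go beyond $\alpha=1/2$. Our last result
covers kernels that are merely continuous, as well as open-loop data.

\begin{proposition}\label{General}
Let $\P$ be arbitrary and $\gamma_t\propto t^{-\alpha}$.

(a) Let Assumption \ref{ID} hold, together with Assumption \ref{CL} or
\ref{OL}. Then $\|\hat\mu_t-\mu\|\to0$ almost surely for $0<\alpha<1/2$. For
sub-Gaussian errors this also holds at $\alpha=1/2$.

(b) Let Assumptions \ref{OL} and \ref{ID} hold, with a H\"older kernel and
sub-Gaussian errors. Then $\|\hat\mu_t-\mu\|_\infty\to0$ almost surely for
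$0<\alpha<1$. Under Assumption \ref{SM}, the choice $\alpha=1/2$ gives the rate
$O_P(t^{-(2r-1)/4}+t^{-1/4}\sqrt{\log t})$.

(c) Suppose that $\mu\in\H$ violates Assumption \ref{ID}. Then there is a rule
satisfying both Assumptions \ref{CL} and \ref{OL}, with Gaussian errors, under
which uniform convergence in probability fails for every $0<\alpha<1$.
\end{proposition}

\subsection{Proof of the main result}

We use four known facts.

\begin{itemize}
\item[(F1)] \cite[Theorem 1]{WWR}, \cite{AY}. Let $f_i$ be a predictable
sequence in a separable Hilbert space, let $\nu_i$ be adapted and conditionally
sub-Gaussian, and put $R=\sum_{i\le t}f_i\otimes f_i$. With probability at least
$1-e^{-u}$,
\[
\Big\|(I+R)^{-1/2}\sum_{i\le t}\nu_if_i\Big\|^2\le\sigma^2(\log\det(I+R)+2u).
\]
\item[(F2)] \cite[Section 4]{PT}. Let $\eta$ be a Poisson process of unit
intensity on $X\times(0,\infty)$ and let $p$ be a density. Almost surely the
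minimum $\xi$ of $v/p(x)$ over $(x,v)\in\eta$ is attained at one point
$(x^*,v^*)$. The variables $\xi$ and $x^*$ are independent, $\xi$ is exponential
with mean one, and $x^*$ has density $p$. The other points, moved to
$(x,v-\xi p(x))$, form a copy of $\eta$ independent of $(\xi,x^*)$.
\item[(F3)] \cite[Corollary 3.3]{Tropp}. For a fixed symmetric matrix $S$ and a
bounded random symmetric matrix $W$, one has
$\E\tr e^{S+W}\le\tr\exp(S+\log\E e^W)$.
\item[(F4)] The little Grothendieck inequality \cite[Section 5]{Pisier}. A
bounded linear map $U$ from $C(X)$ to a real Hilbert space satisfies
$\sum_j\|Ug_j\|^2\le\frac\pi2\|U\|^2\|\sum_jg_j^2\|_\infty$.
\end{itemize}

Steps 1 and 2 treat the bias in \eqref{Dec}. Steps 3 to 6 treat the noise term.

\medskip
\noindent{\bf Step 1: the bias tends to zero.} This step holds for every
continuous kernel, in both closed and open loop. We first show that
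\begin{equation}\label{LLN}
\E\|T_t-L_t\|_{\rm HS}^2\le C/t .
\end{equation}
In closed loop, $t(T_t-L_t)$ is a Hilbert--Schmidt valued martingale whose
increments have second moment at most one. In open loop, the map
$Ug=t^{-1}\sum_{i\le t}(g(x_i)-\E g(x_i))$, with values in the square integrable
random variables, has $\|U\|^2\le2A_2/t$. Apply (F4) to the products $f_jf_k$,
where $(f_j)$ is an orthonormal basis of $\H$. Since
$\sum_{j,k}f_j(x)^2f_k(x)^2=K(x,x)^2\le1$, we obtain \eqref{LLN}.

By Borel--Cantelli, $\|T_t-L_t\|\to0$ almost surely along the perfect squares.
The increments of $t(T_t-L_t)$ are bounded, so this holds along all integers.

Fix $\delta>0$. When $\gamma_t\le\delta$, the resolvent identity gives
\[
\|b_t\|^2\le\ip\mu{\delta(T_t+\delta)^{-1}\mu}
\le\sup_{p\in\Q}\ip\mu{\delta(L_p+\delta)^{-1}\mu}
+\frac{\|\mu\|^2\|T_t-L_t\|}\delta .
\]
The function under the supremum is continuous in $p$. Under Assumption \ref{ID}
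it decreases to zero as $\delta\downarrow0$, and Dini's theorem makes the
convergence uniform on $\Q$. Hence
\begin{equation}\label{Bias0}
\|b_t\|\to0\quad\text{almost surely, whenever }\gamma_t\to0 .
\end{equation}

\medskip
\noindent{\bf Step 2: the rate of the bias.} From now on $t$ is large, and
\[
\gamma=\gamma_t,\qquad\lambda=t\gamma,\qquad N=A_3\gamma^{-\theta}.
\]
By \eqref{Lam2} and \eqref{Range},
\begin{equation}\label{Small}
N\log t\le N\Lambda_t\le t^{1-c}.
\end{equation}
Since $K$ is H\"older, there is a set $X_t\subset X$ with at most $t^C$ points
such that
\begin{equation}\label{Net}
\min_{x'\in X_t}\|K_x-K_{x'}\|\le\gamma t^{-3}\qquad\text{for all }x\in X .
\end{equation}

\begin{lemma}\label{Chern}
Fix $c_1>0$, and let $t$ be large and $n\ge c_1t$. Let $z_1,\ldots,z_n$ be an
adapted sequence with conditional densities $q_i\ge p_0$. Put
$T=n^{-1}\sum K_{z_i}\otimes K_{z_i}$ and $L=n^{-1}\sum L_{q_i}$. With
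probability at least $1-t^{-2}$,
\[
L_{p_0}+\gamma\preceq L+\gamma\preceq21(T+\gamma).
\]
\end{lemma}

\begin{proof}
The first inequality is immediate. Let $\H_0$ be the span of
$\{K_x:x\in X_t\}$, with the inner product $\ip f{(L_{p_0}+\gamma)f'}$. By
\eqref{Emb}, the quadratic form $f(z_i)^2/N$ on $\H_0$ is represented by a
matrix $0\preceq W_i\preceq I$. Write $\E_{i-1}$ for expectation given the past.
From $e^{-W_i}\preceq I-W_i/2$ we get
$\log\E_{i-1}e^{-W_i}\preceq-\E_{i-1}W_i/2$. By (F3), the sequence
$\tr\exp\sum_{i\le j}(\E_{i-1}W_i/2-W_i)$ is a supermartingale starting at
$\dim\H_0$. Markov's inequality shows that, with probability at least
$1-t^{-2}$, all $f\in\H_0$ satisfy
\[
\tfrac12\ip f{Lf}\le\ip f{Tf}
+\frac{N\log(t^2|X_t|)}n\ip f{(L_{p_0}+\gamma)f}.
\]
The fraction is at most $1/4$ by \eqref{Small}. Hence
$\ip f{Lf}\le4\ip f{Tf}+\gamma\|f\|^2$ on $\H_0$.

By \eqref{Net}, any $f\in\H$ differs from its $\H$-orthogonal projection on
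$\H_0$ by at most $\sqrt\gamma\|f\|$ in the uniform norm. It follows that
$\|L^{1/2}f\|\le2\|T^{1/2}f\|+4\sqrt\gamma\|f\|$, and so
$L\preceq20(T+\gamma)$.
\end{proof}

Apply the lemma to $x_1,\ldots,x_t$, and let Assumption \ref{SM} hold. Put
$s=r-1/2$ and write $\mu=L_t^sh$ with $\|h\|\le A_1$. Since $2s\le1$, the
L\"owner--Heinz inequality gives $\|(T_t+\gamma)^{-s}L_t^s\|\le\sqrt{21}$. Thus,
almost surely for all large $t$ and all $x$,
\begin{equation}\label{Bias1}
|b_t(x)|\le\gamma\,\|(T_t+\gamma)^{-1/2}K_x\|\,
\|(T_t+\gamma)^{s-1/2}\|\,\sqrt{21}A_1\le21A_1\sqrt N\,\gamma^r .
\end{equation}

In view of \eqref{Bias0}, \eqref{Small}, \eqref{Bias1} and Borel--Cantelli, the
theorem will follow once we prove that
\begin{equation}\label{Goal}
\|e_t\|_\infty\le C\sqrt{N\Lambda_t/t}
\quad\text{with probability at least }1-Ct^{-2}.
\end{equation}

\medskip
\noindent{\bf Step 3: a Poisson representation of the loop.} Statement
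\eqref{Goal} concerns only the law of the data, so we may realize that law as we
wish. Take $\eta$ as in (F2), draw $p_1$ independently of it, and set $G_0=0$.
At time $i$, let $\xi_i$ be the smallest number for which the graph of
\[
G_i=G_{i-1}+\xi_ip_i
\]
reaches a point of $\eta$ not used before. That point is $(x_i,G_i(x_i))$. Then,
using fresh independent randomness, draw $(\nu_i,p_{i+1})$ from its original
conditional law given $(p_1,x_1,\nu_1,\ldots,p_i,x_i)$.

Let $\mathcal S_i$ be generated by $(p_j,\xi_j,x_j,\nu_j)_{j\le i}$ and
$p_{i+1}$. By (F2) and induction, the unused points, lowered by $G_i$, form a
copy of $\eta$ independent of $\mathcal S_i$. The construction therefore has the
following properties.

\begin{itemize}
\item[(P1)] Given $\mathcal S_{i-1}$, the variable $\xi_i$ is exponential with
mean one, $x_i$ has density $p_i$, and the two are independent. In particular
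the data have the original law.
\item[(P2)] The points of $\eta$ on or below the graph of $G_t$ are exactly the
$t$ points used.
\item[(P3)] The pair $(\xi_i,x_i)$ is determined by $\eta$ and
$\mathcal S_{i-1}$. Given $\eta$ and $\mathcal S_{i-1}$, the error $\nu_i$ is
still sub-Gaussian.
\end{itemize}

By (P3), functions of the whole process $\eta$ may be used as predictable
weights for the noise.

\medskip
\noindent{\bf Step 4: reference designs.} Choose $\eps$ attaining the infimum in
\eqref{Lam} up to a factor two, and let $\ell_k$ be the corresponding
$e^{\Ent(\eps)}$ functions. Replacing $\ell_k$ by $\max(\ell_k,p_0)$, we may
assume $\ell_k\ge p_0$. Define
\[
\G=\{n\ell_k:\ n\in\mathbb N,\ t/2\le n\le2t,\ k\le e^{\Ent(\eps)}\},\qquad
u=\log|\G|+2\log t\le C\Lambda_t .
\]
For $g\in\G$, the reference design consists of the points of $\eta$ on or below
$g$. Let
\[
B_g=\lambda I+\sum_{(x,v)\in\eta,\ v\le g(x)}K_x\otimes K_x,\qquad
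\I_g=\{i\le t:G_i(x_i)\le g(x_i)\},
\]
and let $\I_g'=\{1,\ldots,t\}\setminus\I_g$. Note that $B_g$ depends on $\eta$
only.

We first claim that, with probability at least $1-Ct^{-2}$,
\begin{equation}\label{Lev}
\|B_g^{-1/2}K_x\|^2\le V:=CN/t\qquad\text{for all }g\in\G,\ x\in X .
\end{equation}
Let $c_0=\int p_0$. If $c_0=0$, use $B_g\succeq\lambda I$ and \eqref{Emb}.
Otherwise consider the points of $\eta$ below $tp_0/2$, which lie below every
$g\in\G$. Their number is at least $c_0t/4$, except with probability $e^{-ct}$.
Given this number, their first coordinates are independent with density
$p_0/c_0\ge p_0$. Lemma \ref{Chern} gives
$B_g\succeq(c_0t/84)(L_{p_0}+\gamma)$ for all $g$, which proves \eqref{Lev}.

Next we claim that, with probability at least $1-Ct^{-2}$, some $g\in\G$
satisfies
\begin{equation}\label{Extra}
g\le G_t,\qquad|\I_g'|\le n':=2(2t\eps+1+u).
\end{equation}
The sum $\tau=\sum_{i\le t}\xi_i$ lies in $[t/2+1,2t]$, except with probability
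$e^{-ct}$. Since $G_t/\tau\in\co\P$, it dominates some $\ell_k$. Then
$g=\lfloor\tau\rfloor\ell_k$ belongs to $\G$, lies below $G_t$, and satisfies
\begin{equation}\label{Gap}
\int(G_t-g)\le\tau-(\tau-1)(1-\eps)\le2t\eps+1 .
\end{equation}
To count the extra points, fix a deterministic $g\in\G$ and put
\[
\Delta_i=\int(G_i-g)_+,\qquad
\Phi(z)=\int(G_{i-1}+zp_i-g)_+-\Delta_{i-1}.
\]
The function $\Phi$ is Lipschitz and nondecreasing, with $\Phi(0)=0$. For almost
every $z$ its derivative is $\int p_i\mathbf 1\{G_{i-1}+zp_i>g\}$. By (P1), this
is the probability that $i\in\I_g'$ given $\mathcal S_{i-1}$ and $\xi_i=z$.
Therefore
\[
\E\big[2^{\mathbf 1\{i\in\I_g'\}}e^{-(\Delta_i-\Delta_{i-1})}\,\big|\,
\mathcal S_{i-1}\big]=\int_0^\infty(1+\Phi'(z))e^{-z-\Phi(z)}dz=1 .
\]
It follows that $\E[2^{|\I_g'|}e^{-\Delta_t}]=1$, so
$|\I_g'|\le2(\Delta_t+u)$ except with probability $e^{-u}$. A union bound over
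$\G$, together with \eqref{Gap}, proves \eqref{Extra}.

\medskip
\noindent{\bf Step 5: noise bounds for all reference designs.} Fix $g\in\G$ and
write
\[
k_x=B_g^{-1/2}K_x,\quad Z=\sum_{i\in\I_g}\nu_ik_{x_i},\quad
Z'=\sum_{i\in\I_g'}\nu_ik_{x_i},\quad
R=\sum_{i\in\I_g'}k_{x_i}\otimes k_{x_i}.
\]
By (P3), the vectors $k_{x_i}$ and the events $\{i\in\I_g\}$ are predictable for
the filtration $\sigma(\eta,\mathcal S_i)$. So (F1) gives, except with
probability $e^{-u}$,
\begin{equation}\label{Zp}
\|(I+R)^{-1/2}Z'\|^2\le\sigma^2(\tr R+2u).
\end{equation}

Each point of $\eta$ is used at most once, so
$\sum_{i\in\I_g}\ip f{k_{x_i}}^2\le\|f\|^2$ for all $f\in\H$. By (P3), the
variable
\[
\exp\sum_{i\in\I_g}\Big(\nu_i\ip f{k_{x_i}}-\frac{\sigma^2}2\ip f{k_{x_i}}^2\Big)
\]
has mean at most one given $\eta$. Hence
$\E[e^{\ip fZ}\mid\eta]\le e^{\sigma^2\|f\|^2/2}$.

Let $D=\lceil n'V\rceil$. By \eqref{Small} we have $(1+u)V\to0$, and so
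$D\le C(1+\eps N)$. For $J\subset X_t$ with $|J|\le D$, let $P_J$ be the
orthogonal projection on the span of $\{k_x:x\in J\}$. It depends on $\eta$
only. Average the last inequality over a centred Gaussian $f$ with covariance
$P_J/(2\sigma^2)$. This gives
\[
\E\exp\big(\|P_JZ\|^2/(4\sigma^2)\big)\le2^{D/2}.
\]
There are at most $(1+|X_t|)^D$ such sets $J$. Thus, except with probability
$e^{-u}$,
\begin{equation}\label{Proj}
\max_{|J|\le D}\|P_JZ\|^2\le Y:=4\sigma^2\big(D\log(2+2|X_t|)+u\big)
\le C\Lambda_t .
\end{equation}

By the choice of $u$, the bounds \eqref{Zp} and \eqref{Proj} hold for all
$g\in\G$ at once, except with probability $2t^{-2}$. Sub-Gaussian tails also
give $\sum_{i\le t}|\nu_i|\le t^2$, except with probability $t^{-2}$.

\medskip
\noindent{\bf Step 6: the effect of the extra points.} The rest of the argument
is deterministic. Assume that all the events of Steps 4 and 5 occur, and take
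$g$ as in \eqref{Extra}.

We split $Z$ into a short vector and a vector nearly orthogonal to every $k_x$.
Start from $J=\emptyset$ and, $D$ times, add a point of $X_t$ that increases
$\|P_JZ\|^2$ the most. By \eqref{Proj}, one of the $D$ increments is at most
$Y/D$. Let $J$ be the set just before that increment, and put
$Z^\perp=Z-P_JZ$. For $x\in X_t$,
\[
|\ip{k_x}{Z^\perp}|=|\ip{k_x}{P_{J\cup\{x\}}Z-P_JZ}|\le\sqrt{VY/D}.
\]
We have $\|B_g^{-1/2}\|\le\lambda^{-1/2}$ and
$\|Z^\perp\|\le\lambda^{-1/2}t^2$. By \eqref{Net}, passing from $X_t$ to $X$
therefore adds at most $t^{-2}$. Since $VY/D\ge c/t$, we conclude that
\begin{equation}\label{Split}
\|P_JZ\|\le\sqrt Y,\qquad\sup_{x\in X}|\ip{k_x}{Z^\perp}|\le2\sqrt{VY/D}.
\end{equation}

Because $g\le G_t$, property (P2) shows that every point of the reference design
has been sampled. Hence $tT_t+\lambda=B_g^{1/2}(I+R)B_g^{1/2}$, and for any
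$x\in X$
\[
e_t(x)=\ip w{P_JZ}+\ip w{Z^\perp}+\ip w{Z'},\qquad w=(I+R)^{-1}k_x .
\]
Put $w_i=\ip w{k_{x_i}}$. The definition of $w$ and \eqref{Lev} give
\[
w=k_x-\sum_{i\in\I_g'}w_ik_{x_i},\qquad
\|w\|^2+\sum_{i\in\I_g'}w_i^2=\ip w{(I+R)w}\le V .
\]
In particular $\sum_{i\in\I_g'}|w_i|\le\sqrt{n'V}\le\sqrt D$. Also
$\tr R\le n'V\le D$. From \eqref{Split} and \eqref{Zp} we now obtain
\begin{align*}
|\ip w{P_JZ}|&\le\sqrt{VY},\\
|\ip w{Z^\perp}|&\le2(1+\sqrt D)\sqrt{VY/D}\le4\sqrt{VY},\\
|\ip w{Z'}|&\le\sigma\sqrt{V(D+2u)} .
\end{align*}
Since $V=CN/t$ and $Y,D,u\le C\Lambda_t$, this proves \eqref{Goal} and the
theorem. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{Sharp}}

In each example we choose even integers $t_k$, with $t_{k+1}\ge2t_k$, and assign
to $t_k$ a subinterval of $[0,1]$, called block $k$. The $t_k$ are taken so
large that $K(x,x)\le1$ and that the block lengths satisfy $l_1\le1/2$ and
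$l_{k+1}\le l_k/2$. The blocks can then be placed without overlap.

The kernel is $K=\sum f\otimes f$, summed over features $f$ that are each
supported in one block and are orthogonal in $L^2[0,1]$. The features therefore
form an orthonormal basis of $\H$, and the regression splits into one problem
per block. When working on block $k$ we write $t=t_k$ and $\gamma=t^{-\alpha}$.

\medskip
\noindent{\bf Part (a): the kernel.} Put $N=\gamma^{-\theta}$,
$m=\lceil N^\kappa\rceil$ and $n=t/N$. Both $m$ and $n$ tend to infinity. The
block consists of $m+1$ cells of length $1/N$, numbered $0,\ldots,m$. In the
affine coordinate $v\in[0,1]$ of cell $j$, let $\phi_j=\sin\pi v$ and
$\chi_j=\sin2\pi v$, both extended by zero. The features are
\[
\sqrt{\gamma N}\,\phi_j\quad(1\le j\le m),\qquad\sqrt{\gamma N}\,\psi,
\quad\text{where }\psi=\phi_0+m^{-1/2}\sum_{j=1}^m\chi_j .
\]
On each cell, $x\mapsto K_x$ has Lipschitz constant at most
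$CN\sqrt{\gamma N}$. It vanishes at the endpoints of the cells and outside the
blocks. Since $\gamma\le N^{-1/\theta}$, the kernel is H\"older with
$\beta=\min(1,(1/\theta-1)/2)$.

For $p_0=1/2$, the features of the block are eigenfunctions of $L_{p_0}$ with
eigenvalues at least $\gamma/4$. For $x$ in the block and any $\delta>0$,
\[
\ip{K_x}{(L_{p_0}+\delta)^{-1}K_x}\le\frac{2\gamma^{1-\theta}}{\gamma/4+\delta}
\le8\delta^{-\theta}.
\]
So $\theta$ is admissible for densities bounded below by $1/2$.

\medskip
\noindent{\bf Part (a): the densities.} Let $\P$ contain the constant $1$ and,
for each block, the densities
\[
p_\zeta=1+\frac12\sum_{j=1}^m\zeta_j\phi_j\chi_j,\qquad\zeta\in\{-1,1\}^m .
\]
An element of $\co\P$ has the same form, summed over the blocks, with
coefficients in $[-1,1]$. Put $a=\kappa/(1-\kappa)$, so that $m\le Cl_k^{-a}$.

The blocks with $l_k\le\eps/4$ have total length at most $\eps/2$. On them we
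use the minorant $1/2$. The other blocks carry at most $C\eps^{-a}$ coefficients
in total. On them we round the coefficients to multiples of $\eps/2$ and
subtract $\eps/4$ from the resulting function. The total mass lost is at most
$\eps$. Hence $\Ent(\eps)\le C\eps^{-a}\log(e/\eps)$, and the entropy exponent
is at most $\kappa$.

For $t_k/2<i\le t_k$, the agent uses the density $p_\zeta$ of block $k$ with
\[
\zeta_j=\operatorname{sign}S_j',\qquad S_j'=\sum_{i\le t_k/2}y_i\phi_j(x_i),
\]
where $\operatorname{sign}0=1$. At all other times it samples uniformly.

\medskip
\noindent{\bf Part (a): the error.} Here $y_i=\nu_i$. With sums over $i\le t$,
define
\[
U_j=\sum\phi_j(x_i)^2,\quad W_j=\sum\phi_j(x_i)\chi_j(x_i),\quad
S_j=\sum\nu_i\phi_j(x_i),\quad\Psi=\sum\psi(x_i)^2 ,
\]
and let $\varrho_j=W_j/(n+U_j)$. The coefficients of
$\psi,\phi_1,\ldots,\phi_m$ solve a ridge problem with penalty
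$t\gamma/(\gamma N)=n$. At the midpoint $x^*$ of cell $0$, the estimate equals
the coefficient of $\psi$. Eliminating the other coefficients gives
\begin{equation}\label{Coef}
\hat\mu_t(x^*)=\frac{\sum_i\nu_i\psi(x_i)-m^{-1/2}\sum_{j=1}^m\varrho_jS_j}
{n+\Psi-m^{-1}\sum_{j=1}^mW_j^2/(n+U_j)} .
\end{equation}
The denominator is a Schur complement, hence positive. We have
$\int\psi^2=1/N$, $|\psi|\le1$ and $p_i\le3/2$. So the denominator is at most
$3n$ with probability tending to one, and
$\sum_i\nu_i\psi(x_i)=O_P(\sqrt n)$.

Next, $\int\phi_j^2=1/(2N)$, $\int\phi_j^2\chi_j^2=1/(4N)$ and
$\int\phi_j\chi_j=\int\phi_j^3\chi_j=0$. Up to time $t/2$, every selected
density equals one on the block. It follows that $U_j-n/2$ and
$W_j-\zeta_jn/16$ are sums of martingale differences, with second moments
$O(n)$. Therefore
\[
\E(\varrho_j-\zeta_j/24)^2=O(1/n).
\]
Since $\E S_j^2=n/2$, the Cauchy--Schwarz inequality yields
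\[
\sum_j\varrho_jS_j=\frac1{24}\sum_j\zeta_jS_j+O_P(m)
=\frac1{24}\sum_j|S_j'|+O_P(m+\sqrt{mn}).
\]
The second equality holds because $\sum_j\zeta_j(S_j-S_j')$ is a sum of
martingale differences over $i>t/2$, with second moment $O(mn)$.

For $i\le t/2$, record $x_i$ only when it falls in the block. These records are
independent and identically distributed, and independent of the errors. Hence
$(S_j')_j$ has the law of $(\sqrt{U_j'}\,\omega_j)_j$, where
$U_j'=\sum_{i\le t/2}\phi_j(x_i)^2$ and the $\omega_j$ are independent standard
Gaussian variables, independent of $(U_j')_j$. The variable $U_j'$ has mean
$n/4$ and variance at most $n$, so $\E|\sqrt{U_j'}-\sqrt n/2|\le2$. By the law
of large numbers,
\[
\sum_j|S_j'|=\big((2\pi)^{-1/2}+o_P(1)\big)m\sqrt n .
\]
Inserting these estimates in \eqref{Coef} gives
$|\hat\mu_t(x^*)|\ge c\sqrt{m/n}\ge c\sqrt{N^{1+\kappa}/t}$ with probability
tending to one. This proves (a).

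\medskip
\noindent{\bf Part (b).} Put $N=\min(\gamma^{-\theta},t)$ and $n=t/N$. The block
is a single cell of length $1/N$, with the one feature
$f_k=\sqrt{\gamma N}\phi_0$. H\"older continuity and admissibility follow as
above. For the uniform density, $f_k$ has eigenvalue $\gamma_{t_k}/2$. Hence
$\mu=\sum_kk^{-1}\gamma_{t_k}^{r-1/2}f_k$ satisfies Assumption \ref{SM}. At the
midpoint $x^*$ of the cell, $\mu(x^*)=k^{-1}\gamma^r\sqrt N$ and
\[
\hat\mu_t(x^*)-\mu(x^*)=\frac{S_0-n\mu(x^*)}{n+U_0}.
\]
The event $n/4\le U_0\le n$ has probability bounded away from zero. If
$\alpha\theta<1$, this holds because $U_0/n\to1/2$ in probability. If
$\alpha\theta\ge1$, then $n=1$, and it suffices that exactly one input falls in
the cell and lies in its middle half.

Given the inputs, $S_0$ is centred Gaussian with variance $U_0$, so
$S_0\le-\sqrt{U_0}$ with a fixed positive probability. On both events the
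absolute error is at least $\mu(x^*)/2+1/(4\sqrt n)$. Since $k\le\log_2t$, this
proves (b).

\medskip
\noindent{\bf Part (c).} Fix $0<\delta<\min(\alpha-1/2,1/2)$. Let the block have
length $l=t^{-\delta}$, and put $m=\lceil\sqrt t\rceil$ and $n=tl$. Divide the
block into $2^m$ equal cells indexed by $\zeta\in\{-1,1\}^m$, and set
$\varphi(x)=\zeta\sin\pi v\in\R^m$ on cell $\zeta$. The features are
$\sqrt{\gamma/l}\,\varphi_j$ for $j\le m$. The numbers $m\gamma/l$ are summable
over the blocks, so the kernel has the required expansion.

The matrix $\Gamma=\sum_{i\le t}\varphi(x_i)\varphi(x_i)^\top$ has mean $nI/2$
and independent summands of norm at most $m$. By the matrix Chernoff inequality
\cite[Theorem 1.1]{Tropp}, its eigenvalues lie in $[n/4,n]$, except with
probability $2me^{-cn/m}\to0$.

Condition on such inputs. The coefficient vector of $\hat\mu_t$ with respect to
$\varphi$ is centred Gaussian with covariance $(\Gamma+n)^{-2}\Gamma$, whose
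eigenvalues lie in $[c/n,1/n]$. Its $\ell^1$ norm has mean at least
$cm/\sqrt n\ge ct^{\delta/2}$. By the Gaussian Poincar\'e inequality, its
variance is at most $m/n\to0$. All sign patterns occur in the block, so this
norm is a value taken by $\hat\mu_t$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{General}}

\noindent{\bf Part (a).} By \eqref{Bias0} it suffices to treat $e_t$. If
$\alpha<1/2$, the martingale $\sum_ii^{\alpha-1}\nu_iK_{x_i}$ is bounded in mean
square and converges almost surely. Kronecker's lemma gives
$\|e_t\|\le\|M_t\|/(t\gamma_t)\to0$.

Let $\alpha=1/2$. Given $\delta>0$, all the $K_x$ lie within $\sqrt\delta$ of a
subspace of some finite dimension $D_\delta$. The eigenvalues of $T_t$ after the
$D_\delta$ largest therefore sum to at most $\delta$. Apply (F1) with
$f_i=K_{x_i}/\sqrt{t\gamma_t}$ and $u=2\log t$. Almost surely, for large $t$,
\[
\|e_t\|^2\le\frac{\sigma^2}{t\gamma_t}
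\Big(D_\delta\log(1+1/\gamma_t)+\frac\delta{\gamma_t}+4\log t\Big).
\]
Hence $\limsup\|e_t\|^2\le C\delta$, where $C$ does not depend on the arbitrary
number $\delta$.

\medskip
\noindent{\bf Part (b).} We follow the fixed-design argument of \cite{Vak}. One
has $e_t(x)=\sum_i\nu_iw(x_i)$ with $w=(tT_t+t\gamma_t)^{-1}K_x$, and
$\sum_iw(x_i)^2\le w(x)\le1/(t\gamma_t)$. Condition on the inputs and take a
union bound over the set $X_t$ of \eqref{Net}. As in Step 6, passing to $X$ adds
at most $t^{-2}$. Thus $\|e_t\|_\infty=O(\sqrt{\log t/(t\gamma_t)})$ almost
surely, and \eqref{Bias0} gives convergence.

For the rate, let $s=r-1/2$. Operator monotonicity of the power $s$ gives
$\|L_t^s-T_t^s\|\le\|L_t-T_t\|^s$. Therefore
$\|b_t\|\le A_1(\gamma_t^s+\|L_t-T_t\|^s)$. For $\alpha=1/2$ this is
$O_P(t^{-s/2})$, by \eqref{LLN}.

\medskip
\noindent{\bf Part (c).} Take $p\in\Q$ and $f\in\ker L_p$ with $\ip f\mu=1$.
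Choose $q_i\in\co\P$ with $\int f^2q_i\le2^{-i}$. Select the $p_i$ independently
according to the mixture weights of the $q_i$, and use independent Gaussian
errors. Then $\sum_if(x_i)^2<\infty$ almost surely, so
\[
|\ip f{\mu-b_t}|=|\ip{T_t^{1/2}f}{T_t^{1/2}(T_t+\gamma_t)^{-1}\mu}|
\le\|\mu\|\Big(\frac{\sum_if(x_i)^2}{t\gamma_t}\Big)^{1/2}\to0 .
\]
Thus $\ip f{b_t}\to1$, while $\|b_t\|\le\|\mu\|$. Approximating $f$ within
$1/(2\|\mu\|)$ by a finite combination of kernel sections gives
$\liminf\|b_t\|_\infty\ge c$. Given the inputs, $e_t$ is symmetric. Hence
$\|e_t-b_t\|_\infty\ge\|b_t\|_\infty$ with probability at least $1/2$.
\hfill$\blacksquare$

\section{Examples}\label{Sec4}

\noindent{\bf Sets of densities.} Suppose that $\P$ has $m$ elements. Rounding
the mixture weights down to multiples of $\eps/m$ gives
$\Ent(\eps)\le m\log(1+m/\eps)$. Hence $\kappa=0$ and $\Lambda_t=O(\log t)$.

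For infinite sets we can use uniform approximation. If
$\|q-f\|_\infty\le\delta$, then $(f-\delta)_+$ lies below $q$ and has mass at
least $1-2\delta\operatorname{vol}(X)$. Let $\P$ consist of Gaussians truncated
to $X$, with bounded means and covariances bounded below by $cI$. These are the
moving Gaussians suggested in \cite{GBP}. Each is the exponential of a quadratic
polynomial that is uniformly bounded on $X$. By Taylor expansion, every element
of $\co\P$ is within $\delta$ of a bounded polynomial of degree
$O(\log(e/\delta))$. Covering a ball in this space of polynomials gives
$\Ent(\eps)=O(\log^{d+1}(e/\eps))$. So again $\kappa=0$, with
$\Lambda_t=O(\log^{d+1}t)$.

In both cases Theorem \ref{Main} applies for all $0<\alpha<1$, every H\"older
kernel and every feedback rule. If instead $\P$ is bounded in $C^b([0,1]^d)$,
then $\Ent(\eps)=O(\eps^{-d/b})$ by \cite[Theorem 2.7.1]{VW}. In that case
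$\kappa\le d/(b+d)<1$.

\medskip
\noindent{\bf Sobolev kernels.} On $[0,1]^d$, take the periodic kernel with
Fourier coefficients $\lambda_j\propto(1+|j|^2)^{-m}$, where $m>d/2$. Let all
densities lie between two positive constants $c_0$ and $c_1$. With $p_0=c_0$,
the left side of \eqref{Emb} is $\sum_j\lambda_j/(c_0\lambda_j+\gamma)$, so
$\theta=d/(2m)$ is admissible.

A periodic Sobolev function of order $s=2rm$ lies in the range of
$L_{p_0}^{r-1/2}$. It satisfies Assumption \ref{SM}, because
$L_{p_0}^{2r-1}\preceq L_p^{2r-1}$. Theorem \ref{Main} gives the exponent
$(s-d/2)/(2s+\kappa d)$, against $(s-d/2)/(2s+d)$ from self-normalized bounds.
For finite $\P$ and $\gamma_t=(\log t/t)^{1/(2r)}$, it gives
\[
\|\hat\mu_t-\mu\|_\infty=O\big((\log t/t)^{(s-d/2)/(2s)}\big)
\quad\text{almost surely}.
\]

This matches the minimax lower bound over the Sobolev ball, logarithm included,
for all estimators and feedback rules. Indeed, the ball contains about $h^{-d}$
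disjoint smooth bumps of width $h$ and height $ch^{s-d/2}$. Under standard
Gaussian noise and any rule, the law of the data for such a bump $f$ has
Kullback--Leibler divergence at most $c_1t\int f^2/2\le Cth^{2s}$ from the law
for $\mu=0$. Fano's inequality, with $h^{2s}$ a small multiple of $\log t/t$,
gives the lower bound.

\medskip
\noindent{\bf The experiment of \cite{GBP}.} That experiment uses the Gaussian
kernel on $[0,10]$, three densities bounded away from zero, and a function with
$r=1$. The RKHS embeds in the Sobolev space of every order $m$, so
$\|f\|_\infty\le C_m\|f\|_{L^2}^{1-1/(2m)}\|f\|^{1/(2m)}$. Hence every
$\theta\in(0,1]$ is admissible. With $\gamma_t\propto t^{-1/2}$, the uniform
error is almost surely at most $t^{-1/2+o(1)}$, even if the agent switches
between the three densities according to its measurements. The best rate
provided by \cite{GBP} for this problem is $t^{-1/6}$.

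\section{Conclusions}\label{Sec5}

When sampling densities are selected by feedback, the uniform error of kernel
ridge regression is controlled by the entropy of their convex hull, however
complicated the selection rule is. The threshold $1/(\theta(1+\kappa))$ and the
exponent $\rho(\alpha)$ are exact in the worst case over problems with given
$\theta$ and $\kappa$. The range and rate found in \cite{GBP} correspond to the
extreme case $\theta=\kappa=1$.

A particular kernel may behave better than this worst case, and for $\kappa>0$
our lower bounds concern ridge regression only. We have not settled convergence
at the threshold itself when exactly one of $\theta$ and $\kappa$ equals one.

\end{document}
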